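# A Linearly Convergent Algorithm for Support Vector Classification with Tight Spectral Iteration and Core Set Bounds

Claude

*Autonomous unpublished manuscript*

We give a deterministic algorithm for support vector classification whose cost is governed by the spectrum of the data rather than by its radius. Let $\mu$ be the maximum margin. Let $\Gamma_\epsilon$ and $\Delta_\epsilon$ be the information gain and the effective dimension of the data at scale $\epsilon\mu^2$. The algorithm attains a margin of at least $(1-\epsilon)\mu$ in $O(\Gamma_\epsilon)$ iterations of amortized linear cost, and returns a core set of size $O(\Delta_\epsilon)$. Both quantities are at most $\zeta/\epsilon$, the bound of Kumar and Yıldırım, and both can be exponentially smaller. Convergence is globally linear, at a rate that involves no condition number. We also prove lower bounds. The core set size is optimal up to a constant factor on every symmetric convex data domain. The iteration count is optimal up to a doubly logarithmic factor on every such domain, and up to a constant factor on every domain that is symmetric in each coordinate.

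*Key words:* Support vector classification, core sets, effective dimension, information gain, linear convergence, oracle complexity.

*AMS Subject Classification:* 65K05, 90C20, 90C25, 90C60.

## 1. Introduction

Let $\mathcal P,\mathcal Q\subset\mathbb R^n$ be sets of $m$ and $r$ points with disjoint convex hulls. In support vector classification one seeks the separating hyperplane with the largest margin $\mu$. Kernels and squared penalties reduce the nonlinear and inseparable versions to the same problem in a feature space. There the Gram matrix is often too large to form, and the cost of using a classifier grows with its number of support vectors. This motivates algorithms that access the data only through *scans*. Given $w$, a scan returns a minimizer of $w^Tz$ over
$$\mathcal Z:=\{p-q: p\in\mathcal P,\ q\in\mathcal Q\},$$
which takes one pass over $\mathcal P$ and one over $\mathcal Q$.

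For $\epsilon\in(0,1)$, a hyperplane with margin at least $(1-\epsilon)\mu$ is a *$(1-\epsilon)$-approximate solution*. A subset of the data is an *$\epsilon$-core set* if its maximum margin $\mu_*$ satisfies $(1-\epsilon)\mu_*\le\mu$. Put $\zeta:=\max_{z\in\mathcal Z}\|z\|^2/\mu^2$. Kumar and Yıldırım [18] prove that the Frank–Wolfe algorithm with away steps finds such a solution in $O(\zeta\log\zeta+\zeta/\epsilon)$ scans, together with a core set of that size. They also prove asymptotic linear convergence with data-dependent constants.

In this paper, we replace $\zeta/\epsilon$ by two smaller quantities:
$$\Gamma_\epsilon:=\max_S\ \log\det\Big(I+\frac{S}{\epsilon\mu^2}\Big),\qquad \Delta_\epsilon:=\max_S\ \operatorname{tr}\big(S(S+\epsilon\mu^2I)^{-1}\big).\tag{1}$$
Here $S$ ranges over the second-moment matrices of probability distributions on $\mathcal Z$. Our algorithm stops after $O(\Gamma_\epsilon)$ iterations and never holds more than $O(\Delta_\epsilon)$ points. It needs no knowledge of $\mu$, $\Gamma_\epsilon$, or $\Delta_\epsilon$, and no subproblem solver. One always has
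$$\Delta_\epsilon\le\Gamma_\epsilon\le n\log\Big(1+\frac{\zeta}{n\epsilon}\Big)\le\frac\zeta\epsilon .$$
The gain persists in infinite-dimensional feature spaces. For bounded data in a fixed input dimension $n$, the factor $1/(\epsilon\mu^2)$ in the earlier bound becomes $(\epsilon\mu^2)^{-n/(n+1)}$ for the Laplace kernel and a power of its logarithm for the Gaussian kernel. Section 4 shows that the quantities in (1) are essentially the right ones on every symmetric convex domain.

Core sets of size $O(\zeta/\epsilon)$ were also obtained by Har-Peled, Roth, and Zimak [11], Clarkson [6], and Gärtner and Jaggi [8]. The last paper proves a matching lower bound, so an asymptotic improvement must use finer parameters than $\zeta$ and $\epsilon$. Lacoste-Julien and Jaggi [19] proved global linear convergence for Frank–Wolfe variants, and Gupta [10] gives a recent version for polytope distance. These rates depend on the pyramidal width, which can be arbitrarily small for fixed $n$ and $\zeta$.

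Cutting-plane methods avoid such condition numbers but pay for the dimension [26, 20, 13]; see also [9, 29]. The closest work is the recent preprint [28]. It gives a deterministic volumetric method with quadratic work per iteration whose oracle complexity is optimal across all dimensions. To our knowledge, the bounds in this line of work are expressed through dimensions and radii, and do not reflect the decay of the spectrum.

The quantities in (1) come from statistical learning [25, 27]. Related spectral quantities control the second-order perceptron [5], kernel quadrature [1, 12], and orthogonal greedy approximation [22]. Those results concern mistake counts or approximation of a given element in norm. We know of no earlier bound of the form (1) for computing a nearly optimal margin.

If the data can be sampled entrywise or multiplied by dense vectors on both sides, other algorithms have smaller running times in many regimes [7, 14, 4, 15, 16]. Two-sided products are provably more powerful than scans [17], but with a general kernel they involve the whole Gram matrix. Our improvements concern the numbers of scans, support vectors, and kernel evaluations. We do not claim the best running time for explicitly given data. Our absolute constants are large, and we report no experiments.

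Section 2 formulates the problem and records properties of (1). Section 3 presents the algorithm with its complexity, core set, and convergence results. Section 4 proves the lower bounds, and Section 5 concludes.

**Notation:** Superscripts index vectors and subscripts index their components. We write $\|\cdot\|$ for the Euclidean norm, $e^i$ for the $i$th unit vector, and $\preceq$ for the semidefinite order. Logarithms are natural. Implied constants are absolute unless stated otherwise. We work in the real number model and count a square root as one operation.

## 2. Optimization Formulations

### 2.1. Linearly Separable Case

The margin of a normal vector $w\ne0$ is $\min_{z\in\mathcal Z}w^Tz/\|w\|$. By duality [2], its largest value is $\mu=\min\{\|z\|:z\in\operatorname{conv}(\mathcal Z)\}$.

We use unnormalized dual weights. Let $w=\sum_iu_iz^i$ with $z^i\in\mathcal Z$ and $u_i\ge0$, and put $\nu:=\sum_iu_i$ and $\beta:=\min_{z\in\mathcal Z}w^Tz$. Then
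$$\beta\le\mu\|w\|,\qquad \mu\nu\le\|w\|.\tag{2}$$
For a *level* $\tau\ge0$, maximizing $\tau\nu-\frac12\|w\|^2$ over the weights is dual to minimizing $\frac12\|w\|^2$ subject to $w^Tz\ge\tau$ on $\mathcal Z$. With $\eta:=\tau^2/\mu^2$, (2) gives
$$\tau\nu-\tfrac12\|w\|^2-\tfrac12\eta\le-\tfrac12(\mu\nu-\tau/\mu)^2 .\tag{3}$$

### 2.2. Nonlinearly Separable and Inseparable Cases

Given a kernel $\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle$, we replace each point by its image under $\Phi$. The images span a finite-dimensional space, in which all quantities are then defined. Penalizing squared violations with parameter $\chi>0$ amounts to giving each point one further coordinate of its own, of magnitude $\chi^{-1/2}$ [18]. The resulting instance is separable.

### 2.3. Information Gain and Effective Dimension

For a compact set $\mathcal K$, let $\mathcal M:=\operatorname{conv}\{zz^T:z\in\mathcal K\}$. For $A\succeq0$, let $\Xi(A):=\operatorname{tr}(A(I+A)^{-1})$. For $\lambda>0$, define
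$$\Gamma_{\mathcal K}(\lambda):=\max_{S\in\mathcal M}\log\det(I+S/\lambda),\qquad\Delta_{\mathcal K}(\lambda):=\max_{S\in\mathcal M}\Xi(S/\lambda).$$
Thus $\Gamma_\epsilon=\Gamma_{\mathcal Z}(\epsilon\mu^2)$ and $\Delta_\epsilon=\Delta_{\mathcal Z}(\epsilon\mu^2)\ge1/2$. We omit the subscript when the set is clear.

Both objectives are monotone in the semidefinite order. A convex combination $z=\sum u_iz^i$ satisfies $zz^T\preceq\sum u_iz^i(z^i)^T$. Hence neither function changes when $\mathcal K$ is replaced by $\operatorname{conv}(\mathcal K\cup-\mathcal K)$.

Let $R:=\max_{z\in\mathcal K}\|z\|$. Let $\omega_k$ be the least $\omega$ such that $\mathcal K$ lies within distance $\omega$ of a subspace of dimension at most $k$.

**Lemma 2.1** *The functions $\Gamma$ and $\Delta$ are nonincreasing, and the following hold.*

*(a) $\Delta(\lambda)\le\Gamma(\lambda)\le R^2/\lambda$. For $\gamma\ge1$, $\Delta(\lambda/\gamma)\le\gamma\Delta(\lambda)$ and $\Gamma(\lambda/\gamma)\le\gamma\Gamma(\lambda)$.*

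*(b) $\Gamma(\lambda)\le\sum_{j\ge0}\Delta(2^j\lambda)\le16\,\Gamma(\lambda)$.*

*(c) For $k\ge1$, $\Delta(\lambda)\le k+\omega_k^2/\lambda$ and $\Gamma(\lambda)\le k\log(1+R^2/(k\lambda))+\omega_k^2/\lambda$.*

*Proof.* Monotonicity and (a) hold eigenvalue by eigenvalue, using $\operatorname{tr}S\le R^2$. The first inequality in (b) follows by telescoping $\log(1+t)-\log(1+t/2)\le t/(1+t)$.

For the second, let $S_j$ attain $\Delta(2^j\lambda)$ and put $S:=(1-2^{-1/2})\sum_j2^{-j/2}S_j\in\mathcal M$. Then $S_j\preceq4\cdot2^{j/2}S$, so $\Delta(2^j\lambda)\le4\,\Xi(2^{-j/2}S/\lambda)$. Now sum over $j$ and telescope
$$\frac t{1+t}\le4\big[\log(1+t)-\log(1+t/\sqrt2)\big].$$

For (c), Ky Fan's principle shows that the eigenvalues of $S\in\mathcal M$ beyond the $k$ largest sum to at most $\omega_k^2$. They contribute at most $\omega_k^2/\lambda$ to either objective. The $k$ largest contribute at most $k$ to $\Xi$, and, by concavity, at most $k\log(1+R^2/(k\lambda))$ to the log-determinant. ∎

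## 3. The Algorithm

### 3.1. Linearly Separable Case

The algorithm stores a level $\tau$ and a list of triples $(z^i,a_i,x_i)$, $i=1,\dots,s$, where $z^i\in\mathcal Z$ and $a_i,x_i>0$. Points may repeat. The dual weight of $z^i$ is $u_i=a_ix_i$. Let $Y$ be the matrix with columns $y^i:=a_iz^i$, and put
$$w=Yx,\qquad\nu=a^Tx,\qquad M:=I+YY^T,\qquad L:=Y^TM^{-1}Y=I-(I+Y^TY)^{-1}.$$
Note that $0\preceq L\prec I$. We call $\sigma_i:=L_{ii}$ the *leverage* of entry $i$, and set
$$\sigma:=\sum_i\sigma_i=\Xi(YY^T),\qquad\rho_i:=x_i-1-8\sigma_i.$$

With $\varphi(t):=t-1-\log t$, the algorithm is driven by the potential
$$\Psi:=\tau\nu-\tfrac12\|w\|^2+2\log\det M+\tfrac12\sum_i\big(\varphi(x_i)-\rho_i^2\big).\tag{4}$$
Its gradient with respect to $x$ has components
$$g_i=c_i+\tfrac12(1-1/x_i)-\rho_i,\qquad\text{where }c_i:=a_i(\tau-w^Tz^i).\tag{5}$$
All of these symbols refer to the current state. For the empty list, $w=0$, $\nu=0$, $M=I$, and norms of empty vectors are zero. We fix $\delta:=2^{-17}$.

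---

**Algorithm 1** Computing a $(1-\epsilon)$-approximate solution and an $\epsilon$-core set.

Start with the empty list and $\tau=0$. Each iteration runs through the steps below and ends as soon as one of the named updates is made.

1. (*Reset*) If $\|\rho\|_\infty>\delta$, choose $i$ maximizing $|\rho_i|$ and put $\theta:=\rho_i/1024$. Set $x_i\leftarrow(1-\theta)x_i$ and $a_i\leftarrow a_i/(1-\theta)$.
2. (*Center*) Let $h:=(I-L)g$. If $\|h\|>\delta$, set $x\leftarrow x+\delta h/\|h\|$.
3. Set $x\leftarrow x+h$.
4. (*Drop*) If some $\sigma_i\le32\delta$, choose one such $i$. Set $x_j\leftarrow x_j+x_iL_{ij}/(1-\sigma_i)$ for $j\ne i$, and delete entry $i$.
5. Scan for $z\in\arg\min_{z\in\mathcal Z}w^Tz$, and put $\beta:=w^Tz$.
6. If $\nu\beta>(1-\epsilon)\|w\|^2$, stop. Output $w/\nu$ and the set $\mathcal X$ of data points that form the differences $z^1,\dots,z^s$.
7. (*Double*) If $\beta>\tau$ and $2\nu\beta\ge\|w\|^2$, set $a\leftarrow2a$ and $\tau\leftarrow2\beta$.
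8. (*Add*) Put $a_{s+1}:=(z^TM^{-1}z)^{-1/2}/16$. Set $x\leftarrow x-a_{s+1}Y^TM^{-1}z$, append $(z,a_{s+1},1)$, and set $\tau\leftarrow\max\{\tau,\beta\}$.

---

An add-iteration inserts the point that the Frank–Wolfe algorithm would choose. It also adjusts the old weights so that $w$ moves very little, and the gain in $\log\det M$ then outweighs all losses. A drop-iteration reverses this operation for a point of small leverage. A reset-iteration leaves the dual weights unchanged and moves $x_i$ toward $1+8\sigma_i$. A double-iteration passes to a finer scale.

The log-determinant potential and the use of leverages to add and drop points are due to Vaidya [26]. A regularized determinant appears in Lee, Sidford, and Wong [20]. The device of computing leverages from a lagging matrix that changes by rank one, with the lag penalized in the potential, is also used in [28]. We claim no priority for these ingredients or for quadratic work per iteration. What is specific to our analysis is the dimension-free estimate of Lemma 3.2 and the control of the level. Together they keep the algorithm at the unknown scale $\epsilon\mu^2$ or above.

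### 3.2. Analysis of the Algorithm

We first bound the change in $\Psi$ at all iterations other than double-iterations.

**Lemma 3.1** *Throughout the algorithm, $3/4\le x_i\le10$. A reset- or center-iteration increases $\Psi$ by at least $2^{-13}\delta^2$. Step 3 does not decrease $\Psi$, and after it*
$$\|g\|\le\delta,\qquad\|\rho\|_\infty\le2\delta.\tag{6}$$
*An add-iteration increases $\Psi$ by at least $2^{-9}$, and a drop-iteration decreases it by at most $2^{-10}$.*

*Proof.* We argue by induction, assuming the bounds on $x$. They imply $|\rho_i|\le9$.

*Reset.* Here $|\theta|<0.01$. The number $x_i$ moves toward the old value of $1+8\sigma_i\in[1,9]$ without passing it, so its bounds persist. Neither $w$ nor $\nu$ changes.

The matrix $M$ changes by $\alpha y^i(y^i)^T$, where $\alpha:=(1-\theta)^{-2}-1$ has the sign of $\rho_i$. By concavity, $2\log\det M$ changes by
$$2\log(1+\alpha\sigma_i)\ge2\sigma_i\log(1+\alpha)\ge4\sigma_i\theta .$$
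By the Sherman–Morrison formula, the vector of leverages changes by
$$d=\frac{\alpha}{1+\alpha\sigma_i}\,f,\qquad f_i=\sigma_i(1-\sigma_i),\qquad f_j=-L_{ij}^2\quad(j\ne i).$$
Since $L^2\preceq L$, we have $\sum_{j\ne i}|f_j|\le f_i\le1/4$. As $|\rho_i|$ is maximal, it follows that $\rho^Td\ge0$. Also $\|f\|\le\sqrt2/4$ and $|\alpha|/(1+\alpha\sigma_i)\le2.1|\theta|$, so $8\|d\|\le6|\theta|$.

The vector $\rho$ changes by $-\theta x_ie^i-8d$, whose norm is at most $16|\theta|$. Hence $-\frac12\|\rho\|^2$ changes by at least $\theta x_i\rho_i-128\theta^2$. By convexity, $\frac12\varphi(x_i)$ changes by at least $-\frac12\theta(x_i-1)$. The total change is at least
$$\theta\rho_i(x_i-\tfrac12)-128\theta^2\ge2^{-13}\rho_i^2\ge2^{-13}\delta^2 .$$

*Center, and Step 3.* Put $H:=I+Y^TY$, so that $g=Hh$. As a function of $x$, $\Psi$ is a quadratic with Hessian $-H$ plus the convex function $\frac12\sum\varphi(x_i)$. A step $\theta h$ with $\theta\in[0,1]$ therefore gains at least
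$$(\theta-\theta^2/2)\,h^THh\ge\theta\|h\|^2/2.$$
In Step 2 this is at least $\delta^2/2$. After Step 3 the gradient has components $h_i/(2x_i(x_i+h_i))$, where $x_i$ is the old value, so its norm is at most $\delta$. After either step, $\|\rho\|_\infty\le2\delta$, and hence $x_i\in[1-2\delta,9+2\delta]$.

*Two facts for the remaining cases.* Suppose that a list with matrices $Y,M$ is extended by a column $y$. Put $v:=M^{-1}y$, $b:=Y^Tv$, and $\ell:=y^Tv$. Then
$$y=v+Yb,\qquad\|v\|^2+\|b\|^2=\ell.\tag{7}$$
The extension multiplies $\det M$ by $1+\ell$ and lowers each $\sigma_j$ by $b_j^2/(1+\ell)$. The new row of $L$ is $(b^T,\ell)/(1+\ell)$.

Next, suppose that (6) holds and that, on the entries present both before and after an update, $x$ changes by $f$ and the leverages change by $d$. Let $D$ be the change in $\frac12\sum(\varphi(x_j)-\rho_j^2)$ over these entries. Restricting all vectors to them, (5) and the convexity of $\varphi$ give
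$$\begin{aligned}c^Tf+D&\ge g^Tf+8\rho^Td-\tfrac12\|f-8d\|^2\\&\ge-\delta\|f\|-16\delta\|d\|_1-\tfrac12\big(\|f\|+8\|d\|_1\big)^2.\end{aligned}\tag{8}$$

*Add.* Here $\ell=2^{-8}$, $f=-b$, $\|b\|\le1/16$, and $\|d\|_1\le\|b\|^2\le\|b\|/16$. In particular, the bounds on $x$ persist. By (7), $w$ changes by $v$. With $\tau$ held fixed, $\tau\nu-\frac12\|w\|^2$ thus changes by
$$a_{s+1}(\tau-\beta)+c^Tf-\tfrac12\|v\|^2 .$$
By (7) and (8), $c^Tf+D-\frac12\|v\|^2\ge-\delta-\frac98\ell$. The new entry contributes at least $-32\ell^2=-\ell/8$ to the sum in (4). The determinant term gains at least $2\ell-\ell^2$. In total, $\Psi$ changes by at least
$$a_{s+1}(\tau-\beta)+\tfrac34\ell-\ell^2-\delta\ge a_{s+1}(\tau-\beta)+2^{-9}.$$
This suffices if $\beta\le\tau$. Otherwise, raising $\tau$ to $\beta$ gains $\beta-\tau$ times the new value of $\nu$, and that value is at least $a_{s+1}$.

*Drop.* Apply (7) to the shortened list and $y=y^i$. Then $\ell=\sigma_i/(1-\sigma_i)\le33\delta$ and $b_j=L_{ij}/(1-\sigma_i)$, so $f=x_ib$ and $w$ changes by $-x_iv$. By (6), $1-2\delta\le x_i\le1.002$. Thus $\|f\|\le0.02$, the bounds on $x$ persist, and $\|f\|+8\|d\|_1\le1.2\|b\|$.

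The quantity $\tau\nu-\frac12\|w\|^2$ changes by $-x_ic_i+c^Tf-\frac12x_i^2\|v\|^2$. By (7) and (8),
$$c^Tf+D-\tfrac12x_i^2\|v\|^2\ge-\delta-\ell.$$
Equation (5) can be written as
$$-x_ic_i=\tfrac12(x_i-1)-x_i(g_i+\rho_i).\tag{9}$$
The terms belonging to the deleted entry therefore contribute
$$-x_ic_i-\tfrac12\varphi(x_i)+\tfrac12\rho_i^2\ge\tfrac12\log x_i-x_i(g_i+\rho_i)\ge-5\delta .$$
The determinant term loses at most $2\ell$. The total loss is at most $3\ell+6\delta\le105\delta<2^{-10}$.

Finally, Step 7 does not change $x$. ∎

The next lemma relates the list to the spectrum of the data. From now on in this section, $\Gamma(\cdot)$ and $\Delta(\cdot)$ refer to $\mathcal Z$.

**Lemma 3.2** *In every state and for every $\lambda>0$,*
$$\sigma\le\Delta(\lambda)+2\lambda\nu^2,\qquad\log\det M\le\Gamma(\lambda)+2\lambda\nu^2 .$$

*Proof.* We may assume that the list is nonempty. Put $\alpha:=\sum_ia_i\le\frac43\nu$ and $\theta:=1/(\lambda\alpha)$, so that $\alpha/\theta\le2\lambda\nu^2$. Replace each $a_i$ by $\min\{a_i,\theta\}$. The truncated list satisfies
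$$YY^T\preceq\theta\sum_ia_iz^i(z^i)^T=S/\lambda$$
for some $S\in\mathcal M$. Its total leverage is thus at most $\Delta(\lambda)$, and its log-determinant is at most $\Gamma(\lambda)$.

Now restore the truncated coefficients one at a time. There are at most $\alpha/\theta$ of them. Each restoration is a positive semidefinite rank-one change, so it raises $\Xi(YY^T)$ by at most one. It multiplies $\det M$ by at most $(a_i/\theta)^2\le\exp(a_i/\theta)$. Both quantities therefore increase by at most $\alpha/\theta$ in total. ∎

**Lemma 3.3** *At every scan,*
$$\|w\|^2-\tau\nu\le5\sigma,\qquad s\le2^{12}\sigma,\qquad\sigma\le160\Delta_\epsilon.\tag{10}$$
*At all times, $\epsilon\eta\le800\Delta_\epsilon$ and $s=O(\Delta_\epsilon)$.*

*Proof.* At a scan, every $\sigma_i$ exceeds $32\delta=2^{-12}$, which gives the second inequality. By (6) and (9),
$$u_i(w^Tz^i-\tau)=4\sigma_i+\tfrac12\rho_i-x_i(g_i+\rho_i)\le4\sigma_i+31\delta\le5\sigma_i.$$
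Summing over $i$ gives the first inequality.

The level changes only after a scan at which $\beta>\tau$ and the stopping test fails. At such a scan,
$$\epsilon\|w\|^2\le\|w\|^2-\nu\beta\le5\sigma.$$
Lemma 3.2 with $\lambda=\epsilon\mu^2/20$, together with (2), yields
$$\sigma\le20\Delta_\epsilon+\epsilon\|w\|^2/10\le20\Delta_\epsilon+\sigma/2.$$
Hence $\epsilon\|w\|^2\le200\Delta_\epsilon$. The new level is at most $2\mu\|w\|$, so $\epsilon\eta\le800\Delta_\epsilon$ always holds.

At an arbitrary scan, $\mu^2\nu^2\le\tau\nu+5\sigma\le\frac12\eta+\frac12\mu^2\nu^2+5\sigma$, so $\mu^2\nu^2\le\eta+10\sigma$. Lemma 3.2 with $\lambda=\epsilon\mu^2/40$ gives
$$\sigma\le40\Delta_\epsilon+\tfrac{\epsilon}{20}(\eta+10\sigma)\le80\Delta_\epsilon+\sigma/2 .$$
This completes (10). The list grows only by one entry immediately after a scan, so $s=O(\Delta_\epsilon)$ throughout. ∎

**Theorem 3.1** *For every $\epsilon\in(0,1)$, Algorithm 1 stops after $O(\Gamma_\epsilon)$ iterations, each with at most one scan, and its output is the normal of a $(1-\epsilon)$-approximate solution.*

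*Proof.* Fix any finite initial segment of the run. We track $\bar\Psi:=\Psi-\eta/2$, which starts at zero.

*Upper bound.* Lemma 3.2 with $\lambda=\epsilon\mu^2/16$ gives
$$2\log\det M\le32\Gamma_\epsilon+\tfrac\epsilon4\mu^2\nu^2\le32\Gamma_\epsilon+\tfrac12(\mu\nu-\tau/\mu)^2+\tfrac12\epsilon\eta .$$
Since $\varphi\le8$ on $[3/4,10]$, (3) and Lemma 3.3 imply
$$\bar\Psi\le32\Gamma_\epsilon+400\Delta_\epsilon+4s=O(\Gamma_\epsilon).\tag{11}$$

*Changes of level at add-iterations.* If Step 8 raises the level, then $\tau\nu\le\nu\beta<\|w\|^2/2$, so $\|w\|^2\le10\sigma$ by (10). The new value of $\eta$ is $\beta^2/\mu^2\le\|w\|^2=O(\Delta_\epsilon)$. Since $\eta$ never decreases, its total increase over all add-iterations is $O(\Delta_\epsilon)$.

*Double-iterations.* Before Step 7, the left side of (3) is nonpositive. Afterwards, in terms of the old state, it equals
$$4\Big(\beta\nu-\tfrac12\|w\|^2-\frac{\beta^2}{2\mu^2}\Big)\ge4(\beta\nu-\|w\|^2)\ge-20\sigma,$$
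by (2) and (10). The new matrix $M$ lies between $M$ and $4M$. Thus the determinant does not decrease, and the new leverages lie in $[\sigma_i,4\sigma_i]$. The new $|\rho_i|$ is at most $2\delta+24\sigma_i\le25\sigma_i$, and also at most $9$. Hence $\bar\Psi$ decreases by at most $133\sigma$.

Number the double-iterations of the segment backward, as $j=0,1,\dots$, and let $\sigma^{(j)}$ be the value of $\sigma$ at the scan of the $j$th. The condition $2\nu\beta\ge\|w\|^2$ and (2) give $\mu\nu\le2\beta/\mu$. So $\mu^2\nu^2$ at this scan is at most the value of $\eta$ after the iteration. Each later double-iteration multiplies $\eta$ by at least four. By Lemma 3.3, therefore, $\epsilon\mu^2\nu^2\le800\cdot4^{-j}\Delta_\epsilon$. Lemma 3.2 with $\lambda=2^j\epsilon\mu^2$ and Lemma 2.1(b) now give
$$\sum_j\sigma^{(j)}\le\sum_j\Big(\Delta(2^j\epsilon\mu^2)+1600\cdot2^{-j}\Delta_\epsilon\Big)=O(\Gamma_\epsilon).\tag{12}$$
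The list is nonempty at a double-iteration, because $\beta>0$. Hence $\sigma^{(j)}\ge2^{-12}$, and there are $O(\Gamma_\epsilon)$ such iterations.

*Counting.* Suppose that the segment has $k_1$ reset- and center-iterations and $k_2$ add-iterations. It has at most $k_2$ drop-iterations. Lemma 3.1 and the estimates above show that, at its end,
$$\bar\Psi\ge2^{-13}\delta^2k_1+2^{-10}k_2-O(\Gamma_\epsilon).$$
With (11), this gives $k_1+k_2=O(\Gamma_\epsilon)$, which proves the iteration bound.

At termination $w\ne0$, and by (2) its margin is $\beta/\|w\|>(1-\epsilon)\|w\|/\nu\ge(1-\epsilon)\mu$. ∎

We turn to the arithmetic cost.

**Theorem 3.2** *Algorithm 1 can be implemented in $O((m+r)\,n\,\Gamma_\epsilon)$ arithmetic operations.*

*Proof.* Maintain $Y^TY$ and $W:=(I+Y^TY)^{-1}=I-L$. A reset changes one row and column of $I+Y^TY$, an add-iteration appends them, and a drop-iteration deletes them. In each case the Woodbury or block-inverse formula updates $W$ in $O(s^2)$ operations. We have
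$$Y^Tw=Y^TYx,\qquad Y^TM^{-1}z=WY^Tz,\qquad z^TM^{-1}z=z^Tz-(Y^Tz)^TW(Y^Tz).\tag{13}$$
So the rest of an iteration takes $O(s^2+sn+(m+r)n)$ operations.

After a double-iteration we recompute $W$ in $O(s^3)$ operations. By (10) and (12), these recomputations cost $O(\Delta_\epsilon^2\Gamma_\epsilon)$ in total. Finally, $\Delta_\epsilon\le\dim\operatorname{span}(\mathcal Z)\le\min\{n,m+r\}$, so $\Delta_\epsilon^2+\Delta_\epsilon n=O((m+r)n)$. ∎

The core set result is now immediate.

**Theorem 3.3** *The set $\mathcal X$ is an $\epsilon$-core set with $|\mathcal X|=O(\Delta_\epsilon)$, and it contains all support vectors of the output. In particular, if $\mathcal Z$ lies within distance $\omega$ of a $k$-dimensional subspace, then $|\mathcal X|=O(k+\omega^2/(\epsilon\mu^2))$, whatever the value of $\zeta$.*

*Proof.* The vector $w/\nu$ lies in $\operatorname{conv}(\mathcal P\cap\mathcal X)-\operatorname{conv}(\mathcal Q\cap\mathcal X)$. Thus the maximum margin $\mu_*$ of $\mathcal X$ satisfies
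$$(1-\epsilon)\mu_*\le(1-\epsilon)\|w\|/\nu<\beta/\|w\|\le\mu .$$
Since $|\mathcal X|\le2s$, Lemmas 3.3 and 2.1(c) give the size bounds. ∎

### 3.3. Linear Convergence

The parameter $\epsilon$ enters Algorithm 1 only in Step 6. Run the algorithm without that step. Let $\epsilon_k$ be the minimum of $1$ and the relative duality gaps $1-\nu\beta/\|w\|^2$ at those scans of the first $k$ iterations for which $w\neq0$. Let $n_0\le\min\{n,m+r\}$ be the dimension of the span of $\mathcal Z$.

**Theorem 3.4** *There is an absolute constant $C$ such that, for every $k\ge1$,*
$$\epsilon_k\le\frac{\zeta}{n_0\big(e^{k/(Cn_0)}-1\big)} .$$

*Proof.* Let $C$ be the constant in Theorem 3.1, and let $\epsilon$ be the right side, which we may assume is less than one. Since $\omega_{n_0}=0$, Lemma 2.1(c) gives $C\Gamma_\epsilon\le Cn_0\log(1+\zeta/(n_0\epsilon))=k$. The stopping test for this $\epsilon$ therefore succeeds within $k$ iterations. ∎

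Unlike the asymptotic result of [18], this bound holds from the first iteration. Unlike those of [19, 10], its rate does not depend on the shape of the two polytopes.

### 3.4. Nonlinearly Separable and Inseparable Cases

By (13), Algorithm 1 uses the data only through inner products. When $z=\Phi(p)-\Phi(q)$ enters the list, we evaluate $\kappa(p,\cdot)$ and $\kappa(q,\cdot)$ on all data points and keep these values until $z$ is dropped. No other evaluations are needed.

The algorithm therefore makes $O((m+r)\Gamma_\epsilon)$ kernel evaluations, and Theorems 3.1, 3.3, and 3.4 hold in the feature space. The remaining arithmetic is $O((m+r)\Delta_\epsilon)$ per iteration, amortized. This exceeds the $O(m+r)$ of [18].

**Corollary 3.1** *Let the data lie in the unit ball of $\mathbb R^n$, with $n$ fixed. Put $\lambda:=\epsilon\mu^2$, where $\mu$ is the margin in the feature space.*

*(a) For $\kappa(x,y)=e^{-\|x-y\|}$, the number of iterations and the core set size are $O(\lambda^{-n/(n+1)})$.*

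*(b) For $\kappa(x,y)=e^{-\|x-y\|^2/2}$, they are $O(\log^{n+1}(2+1/\lambda))$ and $O(\log^n(2+1/\lambda))$, respectively.*

*Proof.* In both cases $R^2\le2$.

(a) We have $\|\Phi(x)-\Phi(y)\|^2\le2\|x-y\|$. The images of a $k$-point net of the ball show that $\omega_k^2=O(k^{-1/n})$. Hence $\Delta(t)=O(t^{-n/(n+1)})$ for all $t>0$: use Lemma 2.1(c) with $k=\lceil t^{-n/(n+1)}\rceil$ if $t\le1$, and Lemma 2.1(a) otherwise. Lemma 2.1(b) gives the same bound for $\Gamma$.

(b) Take $\Phi(x)=e^{-\|x\|^2/2}(x^{\otimes j}/\sqrt{j!})_{j\ge0}$. The components with $j<l$ lie in a space of dimension at most $l^n$, and the others have total squared norm at most $1/l!$. Choose $l=O(\log(2+1/\lambda))$ with $4/l!\le\lambda$, and apply Lemma 2.1(c). ∎

For the Gaussian kernel, polylogarithmic bounds can also be reached by truncating this expansion and applying a cutting-plane method. Algorithm 1 needs no expansion, and it does not need the tail to be negligible. A tail with $\omega_k^2$ as large as $k\lambda$ still permits $O(k)$ support vectors, which is what gives (a).

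With squared penalties, the theorems apply to the augmented points of Section 2.2. The augmentation increases each $\omega_k^2$ by at most $2/\chi$.

## 4. Lower Bounds

Let $\mathcal K=-\mathcal K\subset\mathbb R^n$ be compact and convex with radius $R\ge1$, and let $0<\epsilon\le2^{-11}$. Let $\mathcal C(\mathcal K)$ be the class of instances in $\mathbb R^{n+1}$ with
$$\mathcal Z\subseteq[-2R,2R]\times\mathcal K,\qquad\mu\ge1/2 .$$
On this class, Fischer's determinant inequality, eigenvalue interlacing, and Lemma 2.1(a) give
$$\Gamma_\epsilon\le4\big(\log(1+4R^2/\epsilon)+\Gamma_{\mathcal K}(\epsilon)\big)\le20\,\Gamma_{\mathcal K}(\epsilon),\qquad\Delta_\epsilon\le4\big(1+\Delta_{\mathcal K}(\epsilon)\big)\le12\,\Delta_{\mathcal K}(\epsilon).$$
So Algorithm 1 uses $O(\Gamma_{\mathcal K}(\epsilon))$ scans and $O(\Delta_{\mathcal K}(\epsilon))$ points. Every data set determines such a domain, namely $\mathcal K=\operatorname{conv}(\mathcal Z\cup-\mathcal Z)/\mu$, for which $\Gamma_{\mathcal K}(\epsilon)$ and $\Delta_{\mathcal K}(\epsilon)$ are exactly the quantities in (1).

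Consider algorithms, possibly randomized, that know $\mathcal K$ and access the instance only by scans. We require a $(1-\epsilon)$-approximate solution with probability greater than $1/2$ on every instance in $\mathcal C(\mathcal K)$, however the scans break ties. Let $T$ be the least worst-case number of scans of such an algorithm. The symbols of Section 3.1 are no longer in force.

We use the restricted invertibility theorem of Spielman and Srivastava [23] in the following form. A nonzero matrix $B$ with $N$ columns has a submatrix $B'$ of at least $\lfloor\|B\|_F^2/(4\|B\|_2^2)\rfloor$ columns such that $\|B'c\|^2\ge\|B\|_F^2\|c\|^2/(4N)$ for all $c$.

**Lemma 4.1** *Let $\mathcal K'$ be a compact set of radius at least $\sqrt\lambda$. Then it contains points $g^1,\dots,g^s$, with $s\ge\Delta_{\mathcal K'}(\lambda)/9$, such that*
$$\Big\|\sum_ic_ig^i\Big\|\ge\sqrt\lambda\,\|c\|_1\quad\text{for all }c\in\mathbb R^s.\tag{14}$$
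*For every $y\in\mathbb R^s$, their span contains an $x$ with $(g^i)^Tx=y_i$ for all $i$ and $\|x\|\le\|y\|_\infty/\sqrt\lambda$.*

*Proof.* Approximating weights by rationals, choose a matrix $G$ with $N$ columns from $\mathcal K'$, repetitions allowed, such that $S:=GG^T/N$ satisfies $\xi:=\Xi(S/\lambda)\ge\frac89\Delta_{\mathcal K'}(\lambda)$. If $\xi<4$, one longest point of $\mathcal K'$ suffices.

Otherwise put $B:=(\lambda I+S)^{-1/2}G$. Then $\|B\|_F^2=N\xi$ and $\|B\|_2^2\le N$. Restricted invertibility gives $s=\lfloor\xi/4\rfloor\ge\xi/8$ columns with
$$\Big\|\sum_ic_ig^i\Big\|^2\ge\lambda\|B'c\|^2\ge\lambda s\|c\|^2\ge\lambda\|c\|_1^2 .$$
For the last assertion, (14) shows that the functional $\sum c_ig^i\mapsto c^Ty$ has norm at most $\|y\|_\infty/\sqrt\lambda$. Let $x$ represent it. ∎

The next lemma adapts the nested one-dimensional functions of Nemirovski and Yudin [21] and the sign-disclosure argument of Braun, Guzmán, and Pokutta [3]. Shattering conditions like its hypothesis were linked to oracle lower bounds in [24].

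**Lemma 4.2** *Let $g^1,\dots,g^s\in\mathcal K$, let $k_1,\dots,k_s$ be positive integers, and put $\varrho_i:=2\epsilon\,16^{k_i}$. Suppose that, whenever $|y_i|\le\varrho_i$ for all $i$, the equations $(g^i)^Tx=y_i$ have a solution with $\|x\|^2\le\epsilon$. Then $T\ge\frac12\sum_ik_i$.*

*Proof.* The hypothesis implies $\varrho_i\le R\sqrt\epsilon\le R/2$. Draw independent uniform signs $\xi_{ij}$ for $1\le j\le k_i$. Put $c_{i0}:=0$ and
$$c_{ij}:=c_{i,j-1}+2\xi_{ij}4^{-j}\varrho_i,\qquad V_{ij}(x):=4^{-j}\big(|(g^i)^Tx-c_{ij}|-4^{-j}\varrho_i\big).$$
Then
$$|c_{il}-c_{ij}|\le\tfrac23\,4^{-j}\varrho_i\qquad(l\ge j\ge0).\tag{15}$$
Let $F$ be the maximum of all the $V_{ij}$ and of the functions $1-2R\pm(g^i)^Tx$. It is a maximum of affine pieces $\alpha+b^Tx$, two for each $V_{ij}$. Let $\mathcal P$ consist of the corresponding points $(1-\alpha,-b)$, and let $\mathcal Q:=\{0\}$. The pieces of $V_{ij}$ have $|\alpha|\le\varrho_i$, so $\mathcal Z\subseteq[-2R,2R]\times\mathcal K$. For $w=(1,x)$, we have $\min_zw^Tz=1-F(x)$.

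Choose $x^*$ with $(g^i)^Tx^*=c_{ik_i}$ and $\|x^*\|^2\le\epsilon$. By (15), $F(x^*)\le0$. Hence $\mu\ge(1+\epsilon)^{-1/2}$, the instance lies in $\mathcal C(\mathcal K)$, and $(1-\epsilon)\mu>1-2\epsilon$.

If the first coordinate of $w$ is nonpositive, one of the points $(2R,\pm g^i)$ minimizes $w^Tz$, with a nonpositive value. Such a scan can be answered without reference to the signs, and such a $w$ is not a valid output. After scaling, we may therefore assume that all queries have the form $(1,x)$. A successful output has this form with $F(x)<2\epsilon$.

We answer a query by disclosing signs, in order of increasing $j$ for each $i$. Suppose that $\xi_{ij}$ is the first undisclosed sign for index $i$. Put
$$t_i:=(g^i)^Tx-c_{i,j-1},\qquad U_i:=4^{-j}\big(|t_i|+4^{-j}\varrho_i\big)\ge2\epsilon .$$
Then $V_{ij}(x)\le U_i$, with equality if $\xi_{ij}=-\operatorname{sgn}(t_i)$, where $\operatorname{sgn}(0):=1$. Call this outcome a *hit*. For $l>j$, (15) gives
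$$V_{il}(x)\le4^{-j-1}\big(|t_i|+\tfrac23\,4^{1-j}\varrho_i\big)\le U_i.$$
Among the indices with undisclosed signs, choose one with the largest $U_i$ and disclose its next sign. Repeat until there is a hit or no signs remain. In either case $F(x)$ is attained by a piece determined by the disclosed signs, and we return the corresponding point.

Process the output as one more query. A hit there means $F(x)\ge2\epsilon$, which is a failure. Success with at most $T$ scans thus requires that all $K:=\sum_ik_i$ signs be disclosed with at most $T$ hits. Conditionally on the past, each disclosure is a hit with probability $1/2$. The success probability, averaged over the instances, is therefore at most $\Pr[\mathrm{Bin}(K,1/2)\le T]$. This is at most $1/2$ if $T<K/2$. ∎

**Theorem 4.1** *For every $\mathcal K$ and $\epsilon$ as above:*

*(a) Some instance in $\mathcal C(\mathcal K)$ has only $\epsilon$-core sets of size $\Omega(\Delta_{\mathcal K}(\epsilon))$.*

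*(b) $T=\Omega\big(\Delta_{\mathcal K}(\epsilon)+\Gamma_{\mathcal K}(\epsilon)/\log\log(R^2/\epsilon)\big)$.*

*(c) If $\mathcal K$ is invariant under changing the sign of any coordinate, then $T=\Theta(\Gamma_{\mathcal K}(\epsilon))$.*

*Proof.* (a) Lemma 4.1 with $\lambda=16\epsilon$ gives $s\ge\Delta_{\mathcal K}(\epsilon)/144$ points $g^i$. Let $\bar g$ be their mean. Take $\mathcal P:=\{(1,(g^i-\bar g)/2)\}_{i}$ and $\mathcal Q:=\{0\}$, so that $\mu=1$. A probability vector supported on at most $s/2$ indices is at $\ell_1$-distance at least one from the uniform vector. By (14), the corresponding convex combination of $\mathcal P$ has squared norm at least $1+4\epsilon>(1-\epsilon)^{-2}$. Every $\epsilon$-core set therefore has more than $s/2$ points.

(b) Put $\lambda_k:=2^{11k}\epsilon$, and let $J\ge1$ be the largest $k$ with $\lambda_k\le R^2$. For $1\le k\le J$, take the points of Lemma 4.1 for $\lambda=\lambda_k$ and set every $k_i:=k$. The equations in Lemma 4.2 then have solutions with
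$$\|x\|^2\le(2\epsilon\,16^k)^2/\lambda_k\le2^{-k}\epsilon.\tag{16}$$
Hence $\Delta_{\mathcal K}(\lambda_k)\le18T/k$. The case $k=1$ gives $\Delta_{\mathcal K}(\epsilon)=O(T)$ and $T\ge1$. By Lemma 2.1(a), $\sum_{k>J}\Delta_{\mathcal K}(\lambda_k)\le2$. Lemma 2.1(b) now yields
$$\Gamma_{\mathcal K}(\epsilon)\le11\sum_{k\ge0}\Delta_{\mathcal K}(\lambda_k)=O\big(T\log(J+1)\big).$$

(c) Averaging over sign changes and using concavity, we may assume that a diagonal matrix $S$ attains $\Gamma_{\mathcal K}(\epsilon)$. For $k\ge1$, let
$$\mathcal I_k:=\{j:\lambda_k\le S_{jj}<\lambda_{k+1}\},$$
and let $\mathcal K_k$ be the projection of $\mathcal K$ onto these coordinates. By symmetry and convexity, $\mathcal K_k\subseteq\mathcal K$.

If $\mathcal I_k\ne\emptyset$, then $\mathcal K_k$ has radius at least $\sqrt{\lambda_k}$ and $\Delta_{\mathcal K_k}(\lambda_k)\ge|\mathcal I_k|/2$. Lemma 4.1 gives at least $|\mathcal I_k|/18$ points in it, to which we assign $k_i:=k$. Different blocks are orthogonal, so by (16) the union of all these points satisfies the hypothesis of Lemma 4.2. Thus $T\ge\frac1{36}\sum_kk|\mathcal I_k|$.

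In $\Gamma_{\mathcal K}(\epsilon)=\sum_j\log(1+S_{jj}/\epsilon)$, the blocks contribute $O(\sum_kk|\mathcal I_k|)=O(T)$. The coordinates with $S_{jj}<\lambda_1$ contribute $O(\Xi(S/\epsilon))$, which is $O(T)$ by (b). The matching upper bound is Theorem 3.1. ∎

Part (c) covers all boxes, ellipsoids, and weighted $\ell_p$ balls. It therefore gives a tight bound for every prescribed spectrum.

## 5. Concluding Remarks

We have shown that the information gain bounds the number of scans needed for support vector classification, and that the effective dimension bounds the number of support vectors. One deterministic algorithm attains both bounds without knowing them. The familiar bound $\zeta/\epsilon$ is the extreme case of a flat spectrum in high dimension.

Several questions remain. We do not know whether the doubly logarithmic factor in Theorem 4.1(b) is necessary for domains without coordinate symmetry. In the kernel setting, it would be useful to reduce the arithmetic per iteration to $O(m+r)$. A practical version of the algorithm would also need much longer steps than our analysis permits.
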